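# Single Linkage Distortion Bounds for Networks by Thinning Chains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Smith, Chowdhury and Mémoli bound the error of single linkage on an $n$-point network by $\log_2(2n)$ times its ultranetwork constant, and show that this rate is asymptotically tight. We prove the upper bound by repeatedly erasing every other node of a chain, and tightness by checking one inequality for an integer-valued metric. The two arguments meet exactly, at the constant $\lceil\log_2(n-1)\rceil$, for every $n\ge3$. The two-sided bound as printed fails for some asymmetric networks with heavy self-loops. We identify these networks exactly and prove the bound for all others.**

## I. Introduction

Single linkage replaces the weight between two nodes of a network by the cost of the cheapest chain joining them. The output is much easier to read than the input, and one would like to know how far apart the two can be. Smith, Chowdhury and Mémoli [1, Theorem 5] give an answer in terms of triangles: if each triangle violates the strong triangle inequality by at most $\delta$, then no weight of an $n$-point network moves by more than $\delta\log_2(2n)$. They also show that this is asymptotically best possible.

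Their upper bound proceeds by proving an auxiliary inequality for chains of $2^k+1$ nodes by induction, and then padding an arbitrary chain to such a length. We work on the given chain directly. Erasing every other interior node raises the heaviest step by at most $\delta$ and leaves at most half of the interior nodes, whatever their number. The principle of paying $\delta$ for each halving is the same as in [1], and goes back to Gromov [2]. What disappears is the auxiliary inequality, the padding, and the triangle estimate for modified weights on which the induction in [1] rests.

The larger saving concerns tightness. In [1] this requires a family of snowflaked graph metrics with exponent $1/\log^2n$, a second formula for the ultranetwork constant, two maximizations and an asymptotic expansion. We use one explicit metric and the inequality $a+b\le2\max(a,b)$. The example attains our upper bound exactly.

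One correction is unavoidable. The proof in [1] limits how far a weight can *decrease*. When self-loops are heavy, a weight can also *increase*, and the printed two-sided statement is false for a network on two nodes. We prove the bound on decreases for all networks and compute the increases exactly. This establishes the printed inequality for every network for which it is true.

Complete proofs are in the Appendix. They use no outside results.

## II. Preliminaries

We use the definitions of [1]. A *network* is a nonempty finite set $X$ with an arbitrary function $\omega:X\times X\to\mathbb R$. It is *symmetric* if $\omega(x,x')=\omega(x',x)$ for all $x,x'$. It is a *dissimilarity network* if $\omega$ is zero on the diagonal and positive elsewhere. Its *ultranetwork constant* is

$$\mathrm{ult}(X):=\max_{x,y,z\in X}\Big(\omega(x,z)-\max\big(\omega(x,y),\omega(y,z)\big)\Big).$$

Taking $x=y=z$ shows that $\mathrm{ult}(X)\ge0$.

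A *chain* from $x$ to $x'$ is a sequence $x=x_0,x_1,\dots,x_r,x_{r+1}=x'$ with $r\ge0$. Its *interior nodes* are $x_1,\dots,x_r$. Its *steps* are the pairs $(x_i,x_{i+1})$, and the *weight* of a step is its value under $\omega$. The *cost* of a chain is the largest value on its steps of

$$\overline\omega(y,z):=\max\big(\omega(y,y),\omega(y,z),\omega(z,z)\big).$$

Network single linkage returns the function $u$, written $u^{\mathcal H}_X$ in [1], where $u(x,x')$ is the least cost of a chain from $x$ to $x'$.

Write $\|\cdot\|$ for the $\ell^\infty$ norm on $X\times X$. The inequality of [1, Theorem 5] for an $n$-point network is

$$\|\omega-u\|\le\log_2(2n)\,\mathrm{ult}(X).\tag{1}$$

### A. Tree approximation and logarithmic metrics

Logarithmic bounds of this kind originate in Gromov's approximation of finite hyperbolic spaces by trees [2, §6.1], treated in detail in [3, Ch. 2]. The connection with single linkage on metric spaces is developed in [4]. Yim and Gilbert [5, Theorem 2.4] state the metric bound with the constant $\lceil\log_2(n-1)\rceil$, crediting [4], so that constant is not new as an upper bound. They also give an example of asymptotic tightness for Gromov's tree bound.

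Both of our devices have precedents. Skipping every other node is familiar from repeated squaring and parallel list contraction. Our extremal space is a rounded variant of the transform $d\mapsto\log(1+d)$, which appears in [2] and turns any metric into an ultrametric up to an additive $\log2$; see Dragomir and Nicas [6]. The rounding is what makes it exactly extremal here.

## III. Error Bounds by Thinning

Let $k_n$ be the least integer $k\ge0$ with $2^k\ge n-1$. Thus $k_1=0$ and $k_n=\lceil\log_2(n-1)\rceil$ for $n\ge2$. In particular, $k_n\le\log_2(2n)$ and $k_n/\log_2(2n)\to1$.

### A. The bound and its tightness

**Theorem 1.** *For every $n$-point network and all $x,x'\in X$,*

$$\omega(x,x')-u(x,x')\le k_n\,\mathrm{ult}(X).$$

*For every $n\ge3$, equality occurs in an $n$-point metric space with $\mathrm{ult}(X)=1$.*

*Sketch of proof.* Erasing every other interior node $k_n$ times reduces a cheapest chain without repetitions to a single step, at a price of $\mathrm{ult}(X)$ per round. Equality occurs on $\{1,\dots,n\}$ when distinct points are given the distance $1+\lceil\log_2|i-j|\rceil$. □

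### B. Self-loops and the two-sided bound

For metric spaces and dissimilarity networks, the one-step chain gives $u\le\omega$, so Theorem 1 already contains (1) and its tightness. For arbitrary networks, some condition is needed.

**Example 2.** Let $X=\{p,q\}$, with $\omega(p,q)=0$ and the other three weights equal to $1$. Two consecutive steps cannot both be $(p,q)$, so $\max(\omega(x,y),\omega(y,z))=1$ for every triple. Hence $\mathrm{ult}(X)=0$. However, $\overline\omega\equiv1$, so $u\equiv1$ and $\|\omega-u\|=1$. Thus (1) fails, and no other factor in place of $\log_2(2n)$ would save it.

In this example the error arises in passing from $\omega$ to $\overline\omega$, before any chain is considered. That is the only way (1) can fail.

**Corollary 3.** *Every $n$-point network satisfies*

$$\|\overline\omega-u\|\le k_n\,\mathrm{ult}(X)\le\log_2(2n)\,\mathrm{ult}(X).$$

*Inequality (1) holds if and only if $\|\overline\omega-\omega\|\le\log_2(2n)\,\mathrm{ult}(X)$. In particular, it holds for all dissimilarity networks and all symmetric networks. It is asymptotically tight already for metric spaces.*

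## IV. Appendix

**Theorem 1.** *For every $n$-point network and all $x,x'\in X$,*

$$\omega(x,x')-u(x,x')\le k_n\,\mathrm{ult}(X).$$

*For every $n\ge3$, equality occurs in an $n$-point metric space with $\mathrm{ult}(X)=1$.*

*Proof.* Every chain starting at $x$ costs at least $\omega(x,x)$, so we may assume $x\ne x'$. Take a cheapest chain from $x$ to $x'$ and cut out any cycles. It has at most $n-2<2^{k_n}$ interior nodes, and each step has weight at most $u(x,x')$.

Erase the first, third, fifth, … interior nodes. At most half of the interior nodes remain. Each new step bypasses a single erased node, so the largest step weight grows by at most $\mathrm{ult}(X)$. After $k_n$ such rounds no interior node remains, and the only step is $(x,x')$. Hence $\omega(x,x')\le u(x,x')+k_n\,\mathrm{ult}(X)$.

*Proof of tightness.* On $X=\{1,\dots,n\}$, put $\omega(i,i)=0$ and

$$\omega(i,j)=1+\lceil\log_2|i-j|\rceil\qquad(i\ne j).$$

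For distinct $i,j,l$ we have $|i-l|\le2\max(|i-j|,|j-l|)$, and therefore

$$\omega(i,l)\le\max\big(\omega(i,j),\omega(j,l)\big)+1\le\omega(i,j)+\omega(j,l).$$

Triples with a repeated point satisfy the strong triangle inequality. So $\omega$ is a metric with $\mathrm{ult}(X)\le1$, and the triple $1,2,3$ gives $\mathrm{ult}(X)=1$. The chain $1,2,\dots,n$ has cost $1$, which is the least positive distance. Thus $\omega(1,n)-u(1,n)=(1+k_n)-1=k_n$. □

**Corollary 3.** *Every $n$-point network satisfies*

$$\|\overline\omega-u\|\le k_n\,\mathrm{ult}(X)\le\log_2(2n)\,\mathrm{ult}(X).$$

*Inequality (1) holds if and only if $\|\overline\omega-\omega\|\le\log_2(2n)\,\mathrm{ult}(X)$. In particular, it holds for all dissimilarity networks and all symmetric networks. It is asymptotically tight already for metric spaces.*

*Proof.* Every chain pays for the self-loops at its two ends, and the one-step chain is always available. Hence

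$$\max\big(\omega(x,x),\omega(x',x')\big)\le u(x,x')\le\overline\omega(x,x').$$

At each pair $(x,x')$ there are two possibilities.

- If $\overline\omega=\omega$ there, then $0\le\omega-u\le k_n\,\mathrm{ult}(X)$ by Theorem 1.
- If $\overline\omega>\omega$ there, then the outer terms of the display coincide, so $u=\overline\omega$ and $|\omega-u|=\overline\omega-\omega$.

This proves both the bound on $\|\overline\omega-u\|$ and the equivalence.

A dissimilarity network has $\overline\omega=\omega$. In a symmetric network, the triples $(x,x',x)$ and $(x',x,x')$ show that $\omega(x,x)$ and $\omega(x',x')$ are at most $\omega(x,x')+\mathrm{ult}(X)$, so $\|\overline\omega-\omega\|\le\mathrm{ult}(X)$. Both classes therefore satisfy (1).

Finally, the metric spaces of Theorem 1 have $\mathrm{ult}(X)=1$ and $\|\omega-u\|=k_n$. For them, the ratio of the two sides of (1) is $k_n/\log_2(2n)$, which tends to $1$. □
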